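\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Linear and quantum controllability from one vertex of an infinite network: an entropy form of Szeg\H{o}'s condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the equation $i\dot\psi=(A+u(t)zz^*)\psi$ is approximately controllable between pure states. Here $A$ is any self-adjoint operator, $z$ is a unit vector in its domain, and there is no bound on the real control $u$ or on the time. This covers a quantum walk on an infinite network with one controlled vertex. We prove that the quantum system is controllable if and only if every state of the associated linear system can be driven asymptotically to zero. Both properties hold if and only if $z$ is cyclic and its spectral measure fails Szeg\H{o}'s condition after averaging over the gaps of any compact set of positive length and finite entropy. It follows that absolutely continuous spectrum does not preclude controllability. For every bounded $A$ with simple spectrum, a generic $z$ gives a controllable system. We also exhibit weighted infinite paths with purely absolutely continuous spectrum on both sides of a sharp threshold for controllability from the end vertex.
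\end{abstract}

\section{Introduction}\label{sintro}

On a finite network, a quantum particle can be steered through the energy of one vertex exactly when a linear system built from the same data passes Kalman's test. On an infinite network the particle can also escape, and the test is no longer sufficient. This paper finds the condition that replaces it. We first describe the two systems and what is known about them.

\subsection{Background}

Throughout, $A$ is a self-adjoint operator on a separable complex Hilbert space and $z$ is a unit vector in the domain of $A$. For a network with vertex set $V$, the space is $\ell^2(V)$, the operator is a weighted adjacency or Laplacian matrix, and $z=e_j$ is the basis vector of the controlled vertex. We write $z^*=\ip{z}{\cdot}$. The \emph{quantum system} is
\begin{equation}\label{quantum}
i\dot\psi=(A+u(t)zz^*)\psi ,
\end{equation}
with $u$ real and piecewise constant. It is \emph{approximately controllable} if every unit vector can be steered arbitrarily close to every other unit vector. The \emph{linear system} is
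\begin{equation}\label{linear}
\dot x=-iAx+f(t)z ,
\end{equation}
with $f$ complex and locally square integrable. It is \emph{asymptotically null controllable} if for every $x(0)$ some input gives $x(t)\to0$ as $t\to\infty$. Solutions are understood in the mild sense.

The vector $z$ is \emph{cyclic} if the vectors $e^{itA}z$, $t\in\R$, span a dense subspace. For bounded $A$ this is Kalman's condition that $z,Az,A^2z,\dots$ span a dense subspace. For finite real matrices, Godsil and Severini \cite{GS} showed that this condition lets (\ref{quantum}) generate every unitary matrix. Burgarth, D'Alessandro, Hogben, Severini and Young \cite{BDHSY} proved the converse. For connected graphs with weights of one sign, they extended the equivalence to several controlled vertices and showed that a zero forcing set gives controllability. They ended by asking how much further the analogy between linear and quantum systems can be used.

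In infinite dimension, much of the theory assumes that $A$ has a basis of eigenvectors; see \cite{CMSB} and the survey \cite{BCS}. Rank-one controls were recently treated in that setting in \cite{RankOne}, where cyclicity is shown to remain necessary and sufficient for a single control. Mirrahimi \cite{Mirrahimi} allows continuous spectrum, but steers between bound states and designs the control to keep the particle out of the continuum. These results do not say when a particle that is already in the continuum can be brought back.

\subsection{Contribution of the paper and physical motivation}

Let $\mu$ be the spectral measure of $A$ at $z$, and let $w$ be the density of its absolutely continuous part. Let $K\subset\R$ be compact, with convex hull $J$. The \emph{gaps} of $K$ are the components of $J\setminus K$. Let $p_k$ be the total length of the gaps whose lengths lie in $(2^{-k-1},2^{-k}]$. We say that $K$ has \emph{finite entropy} if
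\[
\sum_k p_k\log(1/p_k)<\infty .
\]
Define $w_K$ on $J$ by $w_K=w$ on $K$ and $w_K=\mu(\bar I)/|I|$ on each gap $I$, where $|\cdot|$ is Lebesgue measure. Our main result, Theorem \ref{main}, is that the following are equivalent:
\begin{enumerate}
\item[(a)] the quantum system is approximately controllable;
\item[(b)] the linear system is asymptotically null controllable;
\item[(c)] $z$ is cyclic, and $\int_J\log w_K\,dE=-\infty$ for every compact $K$ of positive measure and finite entropy.
\end{enumerate}
For a finite network $w=0$, and (c) is Kalman's condition. When $K$ is an interval, $\int_J\log w_K>-\infty$ is Szeg\H{o}'s condition on that interval.

Absolutely continuous spectrum describes waves that leave and do not return, so one might expect it always to prevent control. It does prevent control when the density is regular, as on the unweighted infinite path controlled at its end. However, the controlled vertex can store amplitude and emit it later, and this can be used to exploit irregularities of $\mu$ at many different scales. The entropy measures how widely these scales must be spread. In particular, every bounded $A$ with simple spectrum is controllable through a generic vector $z$ (Corollary \ref{generic}), and some networks with purely absolutely continuous spectrum are controllable from one vertex (Example \ref{threshold}).

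For cyclic $z$, condition (b) says that every element of $L^2(\mu)$ is a norm convergent Fourier integral with positive frequencies only. For singular measures, the analogous statement for series is known \cite{KM,HW}. Expansions with positive frequencies were constructed for convergence in measure by Kozma and Olevskii \cite{KO}, and for specially built weights by Lev and Tselishchev \cite{LT}. I know of no earlier characterization of the measures with property (b). The harmonic measure argument below follows Khrushchev \cite{Kh}. Building outer functions from a constrained distribution of mass also goes back to \cite{Kh}, and was developed by Bergqvist and Malman \cite{BM}, for polynomial approximation problems governed by Carleson sets. Capturing a wave with a tunable coupling is an idea from quantum optics \cite{CZKM}.

Section \ref{sprelim} contains two lemmas on the linear system. Section \ref{slin} relates that system to the quantum one. The main theorem is proved in Section \ref{sspec}. Section \ref{szf} gives applications, and Section \ref{send} lists what remains open.

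\section{Spectral terminology and preliminary results}\label{sprelim}

We use standard facts on Hardy spaces \cite{Koosis} and harmonic measure \cite{GM}. The letter $C$ denotes constants that may change from line to line. In this section $z$ is cyclic, so the Hilbert space can be taken to be $L^2(\mu)$, with $A$ acting as multiplication by $E$ and $z=1$. We regard $L^2(w)=L^2(w\,dE)$ as a subspace of $L^2(\mu)$. For $\lambda=\xi+i\eta$ in the upper half-plane $\C_+$, put
\[
F(\lambda)=\int\frac{i\,d\mu(E)}{\lambda-E},\qquad
\rho(\lambda)=\re F(\lambda)=\int\frac{\eta\,d\mu(E)}{|\lambda-E|^2}.
\]
Then $\int\rho(\xi+i\eta)\,d\xi=\pi$. The function $F$ has finite boundary values almost everywhere, with real part $\pi w$. For an input $f$, write
\[
S_tf(E)=\int_0^tf(s)e^{isE}ds,\qquad \hat f(\lambda)=\int_0^\infty f(s)e^{is\lambda}ds .
\]
The solution of (\ref{linear}) and its \emph{output} $y=\ip zx$ satisfy
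\begin{equation}\label{sol}
e^{itA}x(t)=x(0)+S_tf,\qquad \frac d{dt}\|x\|^2=2\re(f\bar y).
\end{equation}

The first lemma is used in both directions of the main theorem.

\begin{lem}\label{abel}
If $x(0)=cz$ and $f\in L^2(0,\infty)$, then $\hat y=F\cdot(c+\hat f)$, and for all $\eta>0$,
\[
2\eta\int_0^\infty e^{-2\eta t}\|x(t)\|^2dt=\frac1\pi\int_\R|c+\hat f(\xi+i\eta)|^2\rho(\xi+i\eta)\,d\xi .
\]
\end{lem}

\begin{proof}
With $k(t)=\int e^{-itE}d\mu$ we have $y=ck+k*f$ and $\hat k=F$, which gives the first claim. For fixed $E$, the transform of $t\mapsto c+S_tf(E)$ at $\sigma\in\C_+$ is $(i/\sigma)(c+\hat f(E+\sigma))$. Apply Plancherel's theorem on the line $\im\sigma=\eta$ and integrate with respect to $\mu$.
\end{proof}

For $G$ analytic in $\C_+$, define the seminorm $[G]$ by
\[
[G]^2=\sup_{\eta>0}\int_\R\Big(|G|^2\min(1,\rho)+\eta^2|G'|^2\Big)(\xi+i\eta)\,d\xi .
\]
By Plancherel's theorem it is finite on the Hardy space $H^2$. The next lemma shows that it bounds the whole trajectory of the damped system.

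\begin{lem}\label{damped}
Let $\gamma\in L^2(0,\infty)$ and $G=\hat\gamma$. Let $x$ solve (\ref{linear}) with $x(0)=0$ and the feedback $f=\gamma-y$. Then:
\begin{enumerate}
\item[(i)] $\frac d{dt}\|x\|^2\le\frac12|\gamma|^2$, and $\|f\|_{L^2(0,T)}\le\|\gamma\|_{L^2(0,T)}$ for every $T$;
\item[(ii)] as $t\to\infty$, $S_tf$ converges in $L^2(\mu)$ to the element $G/(1+F)$ of $L^2(w)$;
\item[(iii)] $\sup_t\|S_tf\|\le C[G]$, with an absolute constant $C$.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{sol}), $\frac d{dt}\|x\|^2=\frac12(|\gamma|^2-|\gamma-2y|^2)$. Hence $\|\gamma-2y\|_{L^2(0,T)}\le\|\gamma\|_{L^2(0,T)}$. Since $f$ is the mean of $\gamma$ and $\gamma-2y$, (i) follows.

Thus $f,y\in L^2(0,\infty)$, and Lemma \ref{abel} gives $\hat f=G/(1+F)$. By Parseval's identity,
\[
\lim_{t\to\infty}\|S_tf\|_{L^2(\mu)}^2=2\re\int_0^\infty f\bar y\,dt=\frac1\pi\int_\R|\hat f|^2\re F\,dE=\int_\R|\hat f|^2w\,dE .
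\]
The functions $S_tf$ are bounded in $L^2(w)$ and tend to $\hat f$ in $L^2(dE)$, so they tend to $\hat f$ weakly in $L^2(w)$. Together with the convergence of norms, this proves (ii).

For (iii), put $\eta=1/t$. By (i),
\[
\|x(t)\|^2\le\frac2t\int_{t/2}^t\|x(s)\|^2ds+\frac12\int_{t/2}^t|\gamma|^2ds .
\]
The first term is at most $C[G]^2$ by Lemma \ref{abel}, because $\rho/|1+F|^2\le\min(1,\rho)$. So is the second, because
\[
\int_\R\eta^2|G'(\xi+i\eta)|^2d\xi=2\pi\int_0^\infty(\eta s)^2e^{-2\eta s}|\gamma(s)|^2ds .\qedhere
\]
\end{proof}

\section{Quantum and linear controllability}\label{slin}

A quantum trajectory has constant norm, so it can imitate a linear trajectory only if the latter does not grow much.

\begin{defn}
The linear system is \emph{null controllable without peaking} if, for every $x(0)$ and $\varepsilon>0$, there are an input and a time $T$ with $\|x(t)\|\le\|x(0)\|+\varepsilon$ on $[0,T]$ and $\|x(T)\|\le\varepsilon$.
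\end{defn}

\begin{prop}\label{atob}
If (\ref{quantum}) is approximately controllable, or if (\ref{linear}) is null controllable without peaking, then (\ref{linear}) is asymptotically null controllable.
\end{prop}

\begin{proof}
It suffices to halve the norm of any state while at most doubling it on the way, since this step can be repeated with a unit pause after each repetition. Under the second hypothesis this is immediate.

Under the first, let $\|x(0)\|=1$. A solution of (\ref{quantum}) solves (\ref{linear}) with $f=-iu\ip z\psi$. So we can reach, at constant norm, a state $\psi$ with $\|\psi-z\|<1/4$. Now apply $f=-1/\delta$ for a time $\delta$. The norm stays at most $2$, and the final state tends to $\psi-z$ as $\delta\to0$.
\end{proof}

Put $b=Az-\ip z{Az}z$ and
\[
A_0=A-bz^*-zb^*-\ip z{Az}zz^* .
\]
Then $b\perp z$, and $A_0$ is self-adjoint with $A_0z=0$. The next lemma turns the control of the vertex energy into a tunable coupling between $z$ and $z^\perp$.

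\begin{lem}\label{relax}
Let $v:[0,T]\to\C$ be measurable with $|v|\le1$, and let $U_v$ be the propagator over $[0,T]$ of the Hamiltonian $A_0+v\,bz^*+\bar v\,zb^*$. For every $\theta\in\R$, the operator $e^{-i\theta zz^*}U_v$ is a norm limit of propagators of (\ref{quantum}).
\end{lem}

\begin{proof}
Put $\vartheta(t)=\int_0^t(u+\ip z{Az})\,ds$. The substitution $\psi=e^{-i\vartheta zz^*}\varphi$ shows that the propagator of (\ref{quantum}) is $e^{-i\vartheta(T)zz^*}U_{\exp(-i\vartheta)}$. Any continuous piecewise linear $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(T)=\theta$ can occur. The functions $e^{-i\vartheta}$ approximate every unimodular step function in $L^1$. By rapid alternation, they are therefore weak-$*$ dense in the unit ball of $L^\infty(0,T)$.

Let $v_n\to v$ weak-$*$ in this ball. In the interaction picture of $A_0$, the Hamiltonian is $W_v(t)=v(t)b_tz^*+\bar v(t)zb_t^*$, where $b_t=e^{itA_0}b$ is continuous in $t$. Hence $R_n(t)=\int_0^t(W_{v_n}-W_v)\,ds$ tends to zero in norm, uniformly in $t$. Integration by parts in Duhamel's formula gives $\|U_{v_n}-U_v\|\le(1+2T\|b\|)\sup_t\|R_n(t)\|\to0$.
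\end{proof}

\begin{prop}\label{emulate}
If the linear systems of $(A,z)$ and $(-A,z)$ are both null controllable without peaking, then (\ref{quantum}) is approximately controllable.
\end{prop}

\begin{proof}
We first steer an arbitrary unit vector close to $z$. Write the state as $az+\zeta$ with $\zeta\perp z$. The Hamiltonian of Lemma \ref{relax} gives
\begin{equation}\label{split}
i\dot\zeta=A_0\zeta+va\,b,\qquad i\dot a=\bar v\ip b\zeta .
\end{equation}
Propagators are isometries, so after a small change of the initial state we may assume $\|\zeta(0)\|\le r<1$. Choose $\beta>0$ with $(1+\beta)^2r^2+4\beta^2\le1$.

Take a trajectory of (\ref{linear}) with $x(0)=\beta\zeta(0)$, with $\|x(t)\|\le2\beta\|\zeta(0)\|$ on $[0,T]$, and with $\|x(T)\|\le\frac\beta2\|\zeta(0)\|$. Put $y=\ip zx$ and
\[
\zeta(t)=(1-\beta)e^{-itA_0}\zeta(0)+x(t)-y(t)z .
\]
Then $\zeta(t)\perp z$, $i\dot\zeta=A_0\zeta+yb$, and $\|\zeta(t)\|\le(1+\beta)r$. Define $a=|a|e^{i\chi}$, starting from the given $a(0)$, by
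\[
|a|^2=1-\|\zeta\|^2,\qquad \dot\chi=-\re(\bar y\ip b\zeta)/|a|^2 .
\]
We have $|y|\le2\beta\le|a|$, so $v=y/a$ satisfies $|v|\le1$. Since $\frac d{dt}\|\zeta\|^2=-2\im(\bar y\ip b\zeta)$, we get $i\bar a\dot a=\bar y\ip b\zeta$. Thus (\ref{split}) holds, and $\|\zeta(T)\|\le(1-\beta/2)\|\zeta(0)\|$.

Repeating this step with the same $\beta$ makes $\zeta$ as small as we wish. Lemma \ref{relax}, with $\theta$ the final argument of $a$, shows that (\ref{quantum}) can be steered close to $z$.

In the same way, the quantum system of $(-A,z)$ steers any target close to $z$. The inverse of its propagator is a product of operators $e^{-it(A-uzz^*)}$ with $t>0$. This is a propagator of (\ref{quantum}), and it takes $z$ close to the target.
\end{proof}

\section{Controllability and spectral measures}\label{sspec}

We begin with the necessity of condition (c).

\begin{prop}\label{btoc}
If (\ref{linear}) is asymptotically null controllable, then $z$ is cyclic and $\int_J\log w_K=-\infty$ for every compact $K$ of positive measure and finite entropy.
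\end{prop}

\begin{proof}
The component of $x$ orthogonal to all $e^{itA}z$ has constant norm, so $z$ is cyclic. Take a trajectory with $x(0)=z$ and $x(t)\to0$, with input $f$ and output $y$. Switch the input off at time $T$, and put
\[
\Phi_T(\lambda)=1+\int_0^Tf(s)e^{is\lambda}ds .
\]
This function is entire. By (\ref{sol}) and Lemma \ref{abel},
\begin{equation}\label{phibound}
\lim_{T\to\infty}\|\Phi_T\|_{L^2(\mu)}=0,\qquad \sup_{T,\eta}\int_\R(|\Phi_T|^2\rho)(\xi+i\eta)\,d\xi<\infty .
\end{equation}
The outputs of the truncated inputs are uniformly bounded and agree with $y$ on $[0,T]$. Hence $F\Phi_T\to\hat y$ pointwise in $\C_+$. Also $\hat y\not\equiv0$, since $y$ is continuous and $y(0)=1$.

Suppose that $\int_J\log w_K>-\infty$ for some $K$ as in the statement. For an interval $I$, let $\Delta_I$ be the closed upper half-disc with diameter $\bar I$, and let $\Gamma_I$ be its semicircle. Let $\Omega$ be the interior of $\Delta_J$ with the half-discs of all gaps removed. It is a Jordan domain with rectifiable boundary. Fix $\lambda_0\in\Omega$ with $\hat y(\lambda_0)\ne0$, and let $\omega$ be harmonic measure in $\Omega$ at $\lambda_0$. By the theorem of F. and M. Riesz, $\omega$ and arc length have the same null sets, so $\omega(K)>0$. Constants below do not depend on $T$ or on the gap.

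We have $d\omega\le C\,d\xi$ on $K$, on $\Gamma_J$ and on every $\Gamma_I$, where $\xi$ is the horizontal coordinate. On $K$ this follows by comparison with $\C_+$. For a gap with center $c$ and radius $r$, compare with $\C_+\setminus\Delta_I$. The map $\lambda\mapsto\lambda+r^2/(\lambda-c)$ takes this domain onto $\C_+$ and doubles horizontal lengths on $\Gamma_I$. The image of $\lambda_0$ has imaginary part $(1-r^2/|\lambda_0-c|^2)\im\lambda_0$, which is bounded below uniformly in $I$. For $\Gamma_J$ use the same map on the interior of $\Delta_J$.

Let $I$ be a gap or $J$, and let $3I$ be the concentric interval of triple length. Put
\[
w_I=\frac{\mu(\bar I)}{|I|}>0,\qquad Q_I=3I\times(0,|I|),\qquad M_I=\iint_{Q_I}|\Phi_T|^2\rho\,d\xi\,d\eta .
\]
On $Q_I$ we have $\rho\ge\eta w_I/(9|I|)$. For $\lambda=\xi+i\eta\in\Gamma_I$, the mean value inequality on the disc of radius $\eta/2$ gives
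\[
|\Phi_T(\lambda)|^2\le C\Big(\frac{|I|}\eta\Big)^3\frac{M_I}{|I|^2w_I}.
\]
Since $\int_{\Gamma_I}\log(|I|/\eta)\,d\xi=C|I|$, it follows that
\begin{equation}\label{arc}
\int_{\Gamma_I}\log^+|\Phi_T|^2d\omega\le C|I|\Big(1+\log^+\frac1{w_I}+\log\Big(1+\frac{M_I}{|I|^2}\Big)\Big).
\end{equation}
Consider the gaps with lengths in $(2^{-k-1},2^{-k}]$. Their boxes $Q_I$ have bounded overlap and height at most $2^{-k}$, so $\sum M_I/|I|\le C$ by (\ref{phibound}). By Jensen's inequality, the last terms of (\ref{arc}) for these gaps add up to at most $Cp_k\log(1+C/p_k)$. This is summable in $k$, because $K$ has finite entropy. The other terms are summable because $\int_J\log w_K>-\infty$. Hence $\int_{\partial\Omega\setminus K}\log^+|\Phi_T|^2d\omega\le C$.

By subharmonicity and Jensen's inequality,
\begin{align*}
\log|\Phi_T(\lambda_0)|^2&\le C+\int_K\log^+\frac1w\,d\omega+\int_K\log(|\Phi_T|^2w)\,d\omega\\
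&\le C+\omega(K)\log\frac{C\|\Phi_T\|^2_{L^2(\mu)}}{\omega(K)} .
\end{align*}
The right side tends to $-\infty$, which contradicts $\hat y(\lambda_0)\neq0$.
\end{proof}

For the converse we use a dyadic form of the condition. A \emph{dyadic interval of level} $k\ge0$ is an interval $[j2^{-k},(j+1)2^{-k})$ with $j$ an integer. Let $w_k=\mu(I)/|I|$ on each such interval $I$, and let $w_\infty=w$. Then $w_k\to w$ almost everywhere. Put
\[
\phi(p)=p\log(e/p),\qquad 0\le p\le1 .
\]
This function is increasing, concave and subadditive, and $\phi(p)\ge p$.

\begin{defn}
Let $J$ be a dyadic interval of level $N$, and write $\PP$ and $\EE$ for normalized length and mean value on $J$. A \emph{stopping rule} is a function $\tau:J\to\{N,N+1,\dots,\infty\}$ such that, for finite $k$, the set $\{\tau=k\}$ is a union of dyadic intervals of level $k$. These are the \emph{stopped intervals}. The rule is a \emph{Szeg\H{o} rule} if
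\[
\PP(\tau=\infty)>0,\qquad \sum_{k<\infty}\phi(\PP(\tau=k))<\infty,\qquad \EE\log^+(1/w_\tau)<\infty .
\]
\end{defn}

If there is no Szeg\H{o} rule, we will distribute a fixed amount of mass over intervals where $\mu$ is very small, without concentrating it much at any one level. The tool is the following relation between flows and cuts, which is proved by randomized rounding of a linear program.

\begin{lem}\label{round}
Let $J$ have level $N<n$. For $N\le k\le n$, let $r_k:J\to[0,\infty]$ be constant on intervals of level $k$. For $X\subseteq J$ put
\[
c(k,X)=\EE[r_k\one_X]+\phi(\PP(X))\quad(k<n),\qquad c(n,X)=\EE[r_n\one_X].
\]
Call $d\ge0$ \emph{feasible} if it is constant on intervals of level $n$, and $\EE[d\one_X]\le c(k,X)$ whenever $N\le k\le n$ and $X$ is a union of intervals of level $k$. Let $M$ be the supremum of $\EE d$ over feasible $d$. If $M<\infty$, there is a stopping rule $\tau\le n$ with $\sum_kc(k,\{\tau=k\})\le10M$.
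\end{lem}

\begin{proof}
Discard the constraints with $c(k,X)=\infty$. Linear programming duality gives weights $\ell_{k,X}\ge0$ with
\[
\sum\ell_{k,X}\one_X\ge1\text{ on }J,\qquad\sum\ell_{k,X}\,c(k,X)=M .
\]
Lay segments of lengths $\ell_{k,X}$ end to end in order of increasing $k$, and let $(k_t,X_t)$ label the segment containing $t$. For $E\in J$, the set $\{t:E\in X_t\}$ has length at least $1$. Let $T_1(E)$ be its first portion of length $1/2$, let $T_2(E)$ be its next portion of length $1/4$, and so on.

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes on the union of the segments, with $\Pi_j$ of rate $2^{j+1}$. Round $j$ \emph{succeeds} at $E$ if $\Pi_j$ meets $T_j(E)$, which has probability $1-e^{-2}$. There are finitely many intervals of level $n$ in $J$, so almost surely some round succeeds at every $E$. Let $t(E)$ be the first point of $\bigcup_j(\Pi_j\cap T_j(E))$, and put $\tau(E)=k_{t(E)}$. Whether $\tau(E)\le k$ depends only on which sets $X_t$ with $k_t\le k$ contain $E$. Hence $\tau$ is a stopping rule.

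Let $B_j$ be the set where rounds $1,\dots,j-1$ all fail. As $c(k,\cdot)$ is monotone and subadditive,
\begin{equation}\label{cost}
\sum_kc(k,\{\tau=k\})\le\sum_j\sum_{t\in\Pi_j}c(k_t,X_t\cap B_j).
\end{equation}
The random set $B_j$ is independent of $\Pi_j$ and contains each point with probability $\theta_j=e^{-2(j-1)}$. Since $\phi$ is concave and $\phi(\theta_jp)\le(2j-1)\theta_j\phi(p)$, the expected value of $c(k_t,X_t\cap B_j)$ for fixed $t$ is at most $(2j-1)\theta_jc(k_t,X_t)$. So the right side of (\ref{cost}) has expected value at most
\[
M\sum_{j\ge1}2^{j+1}(2j-1)\theta_j=4M\,\frac{1+2e^{-2}}{(1-2e^{-2})^2}\le10M .
\]
Some outcome gives the required rule.
\end{proof}

Write $\nu_I$ for the mean of a function $\nu$ on $I$, and put $c_0=1/160$.

\begin{lem}\label{mass}
Suppose that there is no Szeg\H{o} rule. Let $J_0$ be a dyadic interval of length $1$, and let $N\ge1$. There are a finite family $\II$ of disjoint dyadic subintervals of $J_0$ and a function $\nu=\sum_{I\in\II}\nu_I\one_I\ge0$ such that:
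\begin{enumerate}
\item[(i)] $\nu_J=c_0$ for every $J\subset J_0$ of level $N$;
\item[(ii)] $\sum_{I\in\II}e^{\nu_I}\mu(I)\le e^{-N/2}$;
\item[(iii)] $\sum_{I\in\DD_k}|I|e^{\nu_I}\le4$ for all $k\ge0$, where $\DD_k$ consists of the intervals of level $k$ in $J_0$ that are not strictly contained in a member of $\II$.
\end{enumerate}
\end{lem}

\begin{proof}
We work in each $J\subset J_0$ of level $N$ separately. Let $r_k=\log(1/w_k)$ where $w_k\le e^{-N}$, and $r_k=0$ elsewhere. We claim that $M>1/20$ in Lemma \ref{round} for some $n$.

Otherwise there are rules $\tau_n\le n$ of total cost at most $1/2$. Along a subsequence, each set $\{\tau_n=k\}$ is eventually constant, so $\tau_n$ converges pointwise to a stopping rule $\tau$. Then $\sum_{k<\infty}\phi(\PP(\tau=k))\le1/2$, and hence $\PP(\tau=\infty)\ge1/2$. Moreover $w_{\tau_n}\to w_\tau$ almost everywhere, and $\log^+(1/w_k)\le N+r_k$. Fatou's lemma gives $\EE\log^+(1/w_\tau)\le N+1/2$. Thus $\tau$ is a Szeg\H{o} rule, a contradiction.

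So for some $n$ there is a feasible $d$ with $\EE d=1/20$. Let $d_k$ be its average over intervals of level $k$. The constraints at level $n$ give $d\le r_n$. For $k<n$, the constraint for $X=\{d_k>r_k+t\}$ gives $\PP(X)\le e^{1-t}$. Therefore
\begin{equation}\label{expmoment}
\EE\exp\big(\tfrac12(d_k-r_k)_+\big)\le1+e\le4 .
\end{equation}

Put into $\II$ the maximal dyadic intervals in $J$, of levels $k\le n$, on which $r_k>0$ and $d_k\le2r_k$. They cover $\{d>0\}$, because $d\le r_n$. On each of them let $\nu$ be the mean of $d/8$. This gives (i). On such an interval $\nu_I\le r_k/4$, $\mu(I)=e^{-r_k}|I|$ and $r_k\ge N$. Hence $e^{\nu_I}\mu(I)\le e^{-N/2}|I|$, which gives (ii).

For $k\le N$, (iii) follows from (i). Let $k>N$ and let $I\in\DD_k$ lie in $J$. Its parent $I'$ lies in no member of $\II$. If $k-1\ge n$, then $\nu=0$ on $I'$. Otherwise $\nu_{I'}=d_{k-1}/8$ on $I'$, and there either $r_{k-1}=0$ or $d_{k-1}>2r_{k-1}$. In both cases
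\[
\nu_I\le2\nu_{I'}=\tfrac14d_{k-1}\le\tfrac12(d_{k-1}-r_{k-1})_+ .
\]
Now (iii) follows from (\ref{expmoment}).
\end{proof}

The next lemma converts this mass into an analytic function to which Lemma \ref{damped} applies. Put $\alpha=1/26$ and
\[
h_\nu(\lambda)=\frac\alpha{\pi i}\int\frac{\nu(s)}{s-\lambda}\,ds .
\]
Then $\re h_\nu(\xi+i\eta)=\alpha\,(P_\eta*\nu)(\xi)$, where $P_\eta$ is the Poisson kernel. If $\nu$ is real, bounded and compactly supported, then $h_\nu\in H^2$ has bounded real part, and so $e^{h_\nu}-1\in H^2$.

\begin{lem}\label{outer}
For $\nu$ as in Lemma \ref{mass}, $[e^{h_\nu}-1]\le C$ with an absolute constant $C$.
\end{lem}

\begin{proof}
Write $h=h_\nu$, fix $\eta>0$, and let $k\ge0$ be the least integer with $2^{-k}\le\eta$. Call $I\in\II$ \emph{long} if its level is $k-m$ with $m\ge1$; then $\eta\le2^{1-m}|I|$. Let $L$ be the union of the long intervals, and let $D$ be the average of $\nu$ over intervals of level $k$. Put $\kappa(\xi,s)=0$ if $\xi$ and $s$ lie in the same long interval, and $\kappa(\xi,s)=P_\eta(\xi-s)$ otherwise. We first show that
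\begin{equation}\label{edge}
\iint\kappa(\xi,s)\,(e^{D(\xi)}-1)\,ds\,d\xi\le C .
\end{equation}
The points $\xi\notin L$ contribute at most $4$, by Lemma \ref{mass}(iii). If $\xi$ lies in a long interval $I$, at distance $t$ from the nearer endpoint, then $\int\kappa(\xi,s)\,ds\le\min(1,\eta/t)\le\sqrt{\eta/t}$. So $I$ contributes at most $C2^{-m/2}|I|e^{\nu_I}$. The long intervals of level $k-m$ belong to $\DD_{k-m}$, and summing over $m$ proves (\ref{edge}).

Put $\Psi(\xi)=\int\kappa(\xi,s)(D(\xi)+D(s))\,ds$. At $\lambda=\xi+i\eta$ we have
\begin{equation}\label{pointwise}
\re h\le\alpha D\one_L+3\alpha\Psi,\qquad\eta|h'|\le3\alpha\Psi .
\end{equation}
Indeed, $P_\eta$ varies by a factor less than $3$ on an interval of length at most $\eta$, so $\nu$ may be replaced by $3D$ in its integral against $P_\eta(\xi-\cdot)$ over any union of intervals of level $k$. This gives the first inequality. It also gives the second for $\xi\notin L$, since $\eta|h'|\le\alpha P_\eta*\nu$. For $\xi$ in a long interval $I$, use in addition
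\[
\int_\R\frac{\nu(s)}{(s-\lambda)^2}\,ds=\int_{\R\setminus I}\frac{\nu(s)-\nu_I}{(s-\lambda)^2}\,ds .
\]

The measure $\kappa(\xi,s)\,ds$ has mass at most $1$. By Jensen's inequality and $26\alpha=1$,
\begin{align*}
e^{2\alpha D(\xi)}(e^{12\alpha\Psi(\xi)}-1)
&\le\int\kappa(\xi,s)\big(e^{14\alpha D(\xi)+12\alpha D(s)}-1\big)\,ds\\
&\le\int\kappa(\xi,s)\big((e^{D(\xi)}-1)+(e^{D(s)}-1)\big)\,ds .
\end{align*}
Denote the left side by $\Theta(\xi)$. Since $\kappa$ is symmetric, (\ref{edge}) gives $\int\Theta\,d\xi\le C$. From (\ref{pointwise}) and the inequality $t^2e^{2t}\le e^{4t}-1$ for $t\ge0$, we obtain
\[
\eta^2|(e^h)'|^2\le\Theta,\qquad|e^h|^2\le1+e^{2\alpha D}\one_L+\Theta .
\]
As $\int\rho\,d\xi=\pi$ and $2\alpha<1/2$, it remains to prove
\begin{equation}\label{longsum}
\sum_{I\text{ long}}e^{\nu_I/2}\int_I\min(1,\rho(\xi+i\eta))\,d\xi\le C .
\end{equation}

Let $\lambda_I$ be the point at height $|I|$ above the midpoint of $I$. Let $\xi\in I$ be at distance $t$ from the nearer endpoint. For $s\notin I$ we have $|s-\lambda_I|\le3|I|\,|s-\xi|/t$. So the part of $\mu$ outside $I$ contributes at most $9\eta|I|\rho(\lambda_I)/t^2$ to $\rho(\xi+i\eta)$. The contribution of the part inside $I$ has integral at most $\pi\mu(I)$. Since $\int_0^\infty\min(1,a/t^2)\,dt=2\sqrt a$,
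\[
\int_I\min(1,\rho)\,d\xi\le\pi\mu(I)+C2^{-m/2}|I|\,\rho(\lambda_I)^{1/2}.
\]
In (\ref{longsum}), the terms $\pi\mu(I)$ are handled by Lemma \ref{mass}(ii). Over the intervals of any one level,
\[
\sum|I|\rho(\lambda_I)=\int\sum\frac{|I|^2}{|s-\lambda_I|^2}\,d\mu(s)\le C .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{mass}(iii), the remaining terms of level $k-m$ add up to at most $C2^{-m/2}$. This proves (\ref{longsum}).
\end{proof}

\begin{prop}\label{dtop}
If $z$ is cyclic and there is no Szeg\H{o} rule, then (\ref{linear}) is null controllable without peaking.
\end{prop}

\begin{proof}
Let $\NN$ be the set of $q\in L^2(\mu)$ for which there is a constant $C_q$ with the following property. For all $T,\delta>0$, some $f\in L^2$ with compact support in $[T,\infty)$ satisfies
\[
\sup_t\|S_tf\|\le C_q,\qquad\|S_\infty f-q\|<\delta .
\]
This is a linear subspace. Translating $f$ shows that it is invariant under multiplication by $e^{isE}$ for all $s\in\R$.

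Every $q\in\NN$ can be driven close to zero without peaking. Indeed, choose inputs $f_1,\dots,f_n$ as above, each supported after the previous one, and apply $-\frac1n\sum f_j$. By (\ref{sol}), the norm never exceeds $\|q\|+\delta+C_q/n$, and the final norm is less than $\delta$.

We next show that the closure of $\NN$ contains $L^2(w)$. Fix a dyadic interval $J_0$ of length $1$. Let $h_N=h_\nu$ for the function $\nu$ given by Lemma \ref{mass} with parameter $N$, and let $h_\infty=h_{c_0\one_{J_0}}$. Put
\[
G_N=e^{h_N}-e^{h_\infty}\in H^2 .
\]
Write $G_N=\hat\gamma_N$, and let $f_N$ be the input of Lemma \ref{damped}. Lemmas \ref{outer} and \ref{damped}(iii) give $\sup_{N,t}\|S_tf_N\|<\infty$. By Lemma \ref{mass}(i),
\[
|h_N(\xi+i)-h_\infty(\xi+i)|\le\frac{C2^{-N}}{1+\operatorname{dist}(\xi,J_0)^2}.
\]
Hence $G_N(\cdot+i)\to0$ in $L^2(\R)$, that is, $\int e^{-2t}|\gamma_N|^2dt\to0$. By Lemma \ref{damped}(i), $f_N\to0$ in $L^2(0,T)$ for each $T$.

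On the real line $|e^{h_N}|=e^{\alpha\nu}$. This equals $1$ outside the intervals of $\II$, and its norm in $L^2(w)$ over those intervals tends to zero by Lemma \ref{mass}(ii). So a subsequence of $e^{h_N}$ converges weakly in $L^2(w)$ to a function $g$ with $|g|\le1$. By Lemma \ref{damped}(ii), the corresponding limits $\lim_tS_tf_N$ converge weakly to
\[
q=\frac{g-e^{h_\infty}}{1+F}\in L^2(w).
\]
Given $T$, set $f_N$ to zero before $T$ and after a sufficiently large time $T_N$. This changes $S_tf_N$ by an amount that tends to zero uniformly in $t$. By Mazur's lemma, convex combinations of these inputs have final values tending to $q$ in norm. Thus $q\in\NN$.

On $J_0$ we have $|e^{h_\infty}|=e^{\alpha c_0}>1$, so $q\ne0$ almost everywhere on $J_0\cap\{w>0\}$. An element of $L^2(w)$ orthogonal to all $e^{isE}q$ therefore vanishes on $J_0$. Since $J_0$ is arbitrary, the closure of $\NN$ contains $L^2(w)$.

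It remains to treat the singular part. The states reachable from $0$ form a dense subspace. If not, there is $\varphi\ne0$ with $\int\bar\varphi e^{-itE}d\mu=0$ for all $t\ge0$. By the theorem of F. and M. Riesz on analytic measures, $\bar\varphi\mu$ is then absolutely continuous, and $\log|\varphi w|$ is locally integrable. Since
\[
\log(1/w)=\log(|\varphi|^2w)-2\log|\varphi w| ,
\]
the function $\log^+(1/w)$ is locally integrable. So $\tau\equiv\infty$ is a Szeg\H{o} rule, a contradiction.

Suppose that $x_1$ is reached from $0$ at time $T$ with input $f$. Apply Lemma \ref{damped} with $\gamma=f+y$ on $[0,T]$ and $\gamma=0$ afterwards. After time $T$, the norm of the trajectory does not increase, and its distance from $L^2(w)$ tends to zero.

Now let $x_0$ be arbitrary. Choose a reachable $x_1$ close to $x_0$, and follow the trajectory just described until it is close to some $q\in\NN$. Then restart the clock and apply an input that drives $q$ close to zero without peaking. Two solutions with the same input remain at constant distance. So the same inputs drive $x_0$ close to zero without peaking, with errors as small as we wish.
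\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $A$ be self-adjoint, and let $z$ be a unit vector in its domain. The following are equivalent.
\begin{enumerate}
\item[(a)] The quantum system (\ref{quantum}) is approximately controllable.
\item[(b)] The linear system (\ref{linear}) is asymptotically null controllable.
\item[(c)] The vector $z$ is cyclic, and $\int_J\log w_K=-\infty$ for every compact $K$ of positive measure and finite entropy, where $J$ is the convex hull of $K$.
\item[(d)] The vector $z$ is cyclic, and there is no Szeg\H{o} rule.
\end{enumerate}
\end{thm}

\begin{proof}
Propositions \ref{atob} and \ref{btoc} give (a)$\Rightarrow$(b)$\Rightarrow$(c). Propositions \ref{dtop} and \ref{atob} give (d)$\Rightarrow$(b).

Suppose that $\tau$ is a Szeg\H{o} rule on $J$. Remove from $\bar J$ the interiors of the stopped intervals. These interiors are exactly the gaps of the remaining compact set $K$. We have $|K|>0$, $p_k=|J|\,\PP(\tau=k)$, and $w_K\ge w_\tau$ almost everywhere. Hence (c) fails, and so (c)$\Rightarrow$(d).

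Finally, (c) is unchanged when $\mu$ is reflected. If it holds, then (d) holds for both $A$ and $-A$, and Propositions \ref{dtop} and \ref{emulate} give (a).
\end{proof}

\begin{cor}\label{easy}
If $z$ is cyclic and $\mu$ is singular, then (\ref{quantum}) is approximately controllable. If $\log w$ is integrable on some interval, then it is not.
\end{cor}

\section{Zero forcing and controllability on the infinite path}\label{szf}

In the zero forcing process, a black vertex with exactly one white neighbor turns that neighbor black. On the infinite path with vertices $1,2,\dots$, vertex $1$ forces all the others in turn. Correspondingly, $e_1$ is cyclic for every bounded \emph{Jacobi matrix}, that is, every bounded real symmetric tridiagonal matrix with positive off-diagonal entries. Every compactly supported probability measure with infinite support is the spectral measure at $e_1$ of such a matrix \cite{Teschl}. A finite path is controllable from its end for all such weights \cite{BDHSY}. On the infinite path the answer depends on the weights.

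\begin{cor}
Let $A$ be a Jacobi matrix whose entries take finitely many values, and let $z=e_1$. Then (\ref{quantum}) is approximately controllable if and only if the sequence of pairs $(a_{jj},a_{j,j+1})$ is not eventually periodic.
\end{cor}

\begin{proof}
Remling \cite[Theorem 1.1]{Remling} proved that such a matrix has no absolutely continuous spectrum unless it is eventually periodic. If it is eventually periodic, then $w$ is positive and continuous on an interval inside a spectral band \cite{Teschl}. Apply Corollary \ref{easy}.
\end{proof}

The remaining results use the entropy. Fix integers $m_k\ge2$, and put $\varepsilon_k=2^{-m_k}$ and $n_k=m_1+\dots+m_k$, with $n_0=0$. The $k$th \emph{block} of a real number consists of the binary digits $n_{k-1}+1,\dots,n_k$ of its fractional part. Choose one word of length $m_k$ for each $k$, and let $Y_k$ be the set of numbers whose $k$th block is that word.

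\begin{lem}\label{blocks}
If $\sum\varepsilon_k\log(1/\varepsilon_k)=\infty$ and $\mu(Y_k)\le Ce^{-k/\varepsilon_k}$ for all $k$, then there is no Szeg\H{o} rule.
\end{lem}

\begin{proof}
Suppose that $\tau$ is one. Put $p=\PP(\tau=\infty)$ and $Z_k=Y_k\cap\{\tau\ge n_k\}$. A stopped interval that meets $Z_k$ lies in $Y_k$, so $\int_{Z_k}w_\tau\le\mu(Y_k)$. By Jensen's inequality,
\[
\int_J\log^+(1/w_\tau)\ge|Z_k|\log\big(|Z_k|\,e^{k/\varepsilon_k}/C\big).
\]
Hence $|Z_k|=O(\varepsilon_k/k)$. For large $k$, the set $\{\tau>n_{k-1}\}$ is a union of intervals of level $n_{k-1}$, so $\PP(Y_k\cap\{\tau>n_{k-1}\})\ge p\varepsilon_k$. Therefore $\PP(n_{k-1}<\tau<n_k)\ge p\varepsilon_k/2$ for large $k$. Since $\phi$ is increasing and subadditive, and $\sum\phi(p\varepsilon_k/2)=\infty$, we get $\sum_j\phi(\PP(\tau=j))=\infty$. This is a contradiction.
\end{proof}

\begin{cor}\label{generic}
Let $A$ be bounded and have a cyclic vector. The unit vectors $z$ for which (\ref{quantum}) is approximately controllable form a dense $G_\delta$ subset of the unit sphere.
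\end{cor}

\begin{proof}
For a fixed control, the propagator is continuous in $z$. Controllability need only be tested on a countable dense set of states and with errors $1/n$. So the set is a $G_\delta$.

Cyclic vectors are dense. Let $z$ be one, with spectral measure $\mu$. Choose the $m_k$ so that $\sum\varepsilon_k<\delta$ and $\sum\varepsilon_k\log(1/\varepsilon_k)=\infty$. Choose the words so that $\mu(Y_k)\le\varepsilon_k$. Put
\[
g=\exp\Big(-\sum_k\frac{k}{2\varepsilon_k}\one_{Y_k}\Big).
\]
By the Borel--Cantelli lemma, $g>0$ $\mu$-almost everywhere, so $g(A)z$ is cyclic. Also $\|g(A)z-z\|^2<\delta$. After normalization, its spectral measure $g^2\mu$ satisfies the hypothesis of Lemma \ref{blocks}, and Theorem \ref{main} applies.
\end{proof}

For the adjacency matrix of the unweighted infinite path, a generic unit vector of $\ell^2$ thus gives a controllable system. No vector of $\ell^1$ does, because its spectral density is continuous on $(-2,2)$ and not identically zero.

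\begin{ex}\label{threshold}
Suppose that $\sum\varepsilon_k<\infty$, and let $\Sigma=[0,1)\setminus\bigcup Y_k$. Then $|\Sigma|=\prod(1-\varepsilon_k)>0$. Let $A$ be the Jacobi matrix of normalized Lebesgue measure on $\Sigma$. Its spectrum is purely absolutely continuous. The path is approximately controllable from its end vertex if and only if
\[
\sum_k\varepsilon_k\log(1/\varepsilon_k)=\infty .
\]
Lemma \ref{blocks} gives one direction. If the series converges, stop at level $n_k-1$ for the first $k$ such that block $k$ agrees with the chosen word in its first $m_k-1$ digits. Then $\PP(\tau=n_k-1)\le2\varepsilon_k$, $\PP(\tau=\infty)=\prod(1-2\varepsilon_k)>0$, and $w_\tau\ge1/2$. So $\tau$ is a Szeg\H{o} rule. For instance, if $\varepsilon_k$ is comparable to $1/(k\log^ak)$ for large $k$, the system is controllable for $1<a\le2$ and not for $a>2$.
\end{ex}

The criterion cannot be expressed through $w$ alone, as the last example shows.

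\begin{ex}
Take a controllable case of Example \ref{threshold}. Choose $0=k_0<k_1<\cdots$ with $\sum_{k>k_j}\varepsilon_k\le2^{-j}$ for $j\ge1$. Let $\tau=\infty$ on $\Sigma$. Elsewhere in $[0,1)$, let $\tau(E)=n_{k_{j+1}}$ if the first $k$ with $E\in Y_k$ lies in $(k_j,k_{j+1}]$. Add to $\mu$ an atom of mass $|I|$ at the midpoint of each stopped interval $I$, and normalize. For the new measure $w_\tau$ is bounded below by a positive constant, and $\tau$ is a Szeg\H{o} rule. The new system is uncontrollable, although its absolutely continuous part and its pure point part are each controllable on their own.
\end{ex}

\section{Conclusion}\label{send}

For one rank-one control with $z$ in the domain of $A$, the equivalence between quantum and linear controllability holds for every type of spectrum, once the linear property is taken to be asymptotic null controllability. Both properties are decided by Kalman's condition together with an entropy form of Szeg\H{o}'s condition. The theorem concerns the steering of one state and gives no bound on the time or on the control. It does not decide when several states can be steered at once, and it does not cover several independently controlled vertices, where the spectral measure is matrix valued.

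\begin{thebibliography}{99}

\bibitem{BM} L. Bergqvist and B. Malman, Distributing mass under a pointwise bound and an application to weighted polynomial approximation, preprint, 2024.

\bibitem{BCS} U. Boscain, T. Chambrion and M. Sigalotti, On some open questions in bilinear quantum control, arXiv:1304.7181.

\bibitem{BDHSY} D. Burgarth, D. D'Alessandro, L. Hogben, S. Severini and M. Young, Zero forcing, linear and quantum controllability for systems evolving on networks, arXiv:1111.1475.

\bibitem{CMSB} T. Chambrion, P. Mason, M. Sigalotti and U. Boscain, Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, arXiv:0801.4893.

\bibitem{CZKM} J. I. Cirac, P. Zoller, H. J. Kimble and H. Mabuchi, Quantum state transfer and entanglement distribution among distant nodes in a quantum network, \emph{Phys. Rev. Lett.} 78 (1997), 3221.

\bibitem{GM} J. B. Garnett and D. E. Marshall, \emph{Harmonic Measure}, Cambridge University Press, 2005.

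\bibitem{GS} C. Godsil and S. Severini, Control by quantum dynamics on graphs, arXiv:0910.5397.

\bibitem{HW} J. E. Herr and E. S. Weber, Fourier series for singular measures, \emph{Axioms} 6 (2017).

\bibitem{Kh} S. V. Khrushchev, The problem of simultaneous approximation and of removal of the singularities of Cauchy type integrals, \emph{Trudy Mat. Inst. Steklov.} 130 (1978).

\bibitem{Koosis} P. Koosis, \emph{Introduction to $H_p$ Spaces}, 2nd ed., Cambridge University Press, 1998.

\bibitem{KO} G. Kozma and A. Olevskii, An ``analytic'' version of Menshov's representation theorem, \emph{C. R. Acad. Sci. Paris} 331 (2000).

\bibitem{KM} S. Kwapie\'n and J. Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces, \emph{Studia Math.} 148 (2001).

\bibitem{LT} N. Lev and A. Tselishchev, Schauder frames of discrete translates in $L^2(\R)$, preprint, 2023.

\bibitem{Mirrahimi} M. Mirrahimi, Lyapunov control of a quantum particle in a decaying potential, arXiv:0805.0910.

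\bibitem{RankOne} \emph{Rank-one quantum control in infinite dimensions with application to closed waveguides}, arXiv:2612.48969.

\bibitem{Remling} C. Remling, The absolutely continuous spectrum of Jacobi matrices, \emph{Ann. of Math.} 174 (2011); arXiv:0706.1101.

\bibitem{Teschl} G. Teschl, \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}, American Mathematical Society, 2000.

\end{thebibliography}

\end{document}
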